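\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,enumerate,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\deq}{\triangleq}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

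\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Steering Finite Populations of Backward-Structured Mean-Field SDEs:
Polynomial and Stretched-Exponential Error Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We determine how accurately $N$ interacting agents can be steered to the origin when
their mean-field limit is a linear backward-structured equation in $\R^n$ with constant
coefficients. Each agent is driven by its own Brownian motion, and the controls are
centralized. For a fixed horizon $T$ and a common initial state, the minimal mean-square
terminal error has exactly one of three behaviors as $N\to\infty$. It is of order $N^{-k}$
for an integer $0\les k\les n-1$, or it equals $\exp\{-(c+o(1))TN^{1/\kappa}\}$ for some
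$c>0$ and a rational $1\les\kappa\les\max\{1,4n-4\}$, or it is zero. Finite subspace
recursions decide the case and compute $k$ and $\kappa$. The bounds are attained, and every
rational $\kappa\ges1$ occurs in some dimension. The mean-field system is exactly
controllable at time zero if and only if the error tends to zero for all common initial
states, and at positive times if and only if it does so uniformly over all initial
configurations of unit mean square. Under the first of these conditions, every accuracy
that tends to zero at a rate $\exp\{-o(N^{1/\kappa})\}$, with the worst-case $\kappa$, costs
asymptotically the minimal energy of the mean-field problem.

\medskip
\noindent{\bf Key words.}
Backward-structured mean-field SDEs, finite populations, null controllability,
stretched-exponential decay, initial-time dichotomy, minimal energy.

\medskip
\noindent{\bf MSC codes.} 93B05, 93E03, 93A16, 60H10.

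\section{Introduction}

Let $W,W^1,W^2,\ldots$ be independent one-dimensional standard Brownian motions on a
complete probability space $(\Omega,\mathscr F,\mathbb P)$. Fix constant matrices
$A,\bar A,C,\bar C\in\R^{n\times n}$ and $B,\bar B\in\R^{n\times m}$, and write
$\hA=A+\bar A$, $\hB=B+\bar B$, $\hC=C+\bar C$. The backward-structured mean-field
stochastic differential equation (MF-SDE)
\begin{equation}\label{eq:MF}
dX=[AX+\bar A\E X+Bu+\bar B\E u+Cz+\bar C\E z]ds+z\,dW(s)
\end{equation}
is controlled by a square-integrable pair $(u,z)$, progressively measurable for the
augmented filtration of $W$. It is the large-population limit of the system of $N\ges2$
agents
\begin{equation}\label{eq:N}\left\{\begin{aligned}
dX^i&=[AX^i+\bar AX^\circ+Bu^i+\bar Bu^\circ+Cz^i+\bar Cz^\circ]ds+z^i\,dW^i(s),\\
X^i(0)&=x^i\in\R^n,\qquad i=1,\ldots,N,
\end{aligned}\right.\end{equation}
where the superscript $\circ$ denotes the average over the agents. The controls
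$\bm u=(u^1,\ldots,u^N)$ and $\bm z=(z^1,\ldots,z^N)$ are square-integrable and
progressively measurable for the augmented filtration of $(W^1,\ldots,W^N)$. For $T>0$ and
$\bm x=(x^1,\ldots,x^N)$, we define the {\it minimal terminal error}
$$
\cE_N(T,\bm x)\deq\inf_{\bm u,\bm z}\frac1N\sum_{i=1}^N\E|X^i(T)|^2.
$$
When all agents start from a {\it common initial state} $x\in\R^n$, we write $\cE_N(T,x)$.
A common deterministic target $y$ is covered by replacing $x$ with $x-e^{-T\hA}y$.
Random targets are not considered here.

\medskip

Sun, Yuan, and Zuo \cite{SYZ} proved that exact controllability of \eqref{eq:MF} is
governed by different Hautus criteria at time zero and at positive initial times. In both
criteria the diffusion control helps to steer the mean, through the term $\hC\E z$. In a
finite population this help has a price. The control that moves $X^\circ$ also adds the
noise $N^{-1}\sum_iz^idW^i$ to it, and removing that noise may require the diffusion
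control again. We therefore ask what the two criteria guarantee for \eqref{eq:N}. If the
limit can be steered exactly, how accurately can $N$ agents be steered? Independent copies
of a mean-field null control give an error $O(1/N)$. We shall see that under either
criterion the optimal error is smaller than every power of $1/N$. It need not be zero, nor
even exponentially small: for a planar system in Example \ref{ex:cycle}, the worst-case
error is
$$
\exp\big\{-(2N)^{1/3}T+O(\log N)\big\}.
$$

\medskip

The algebraic theory of backward-structured systems begins with the rank condition of Peng
\cite{Peng}. Sun \cite{Sun} gave its Hautus form, in which the obstructions are
positive-semidefinite eigenmatrices of a Lyapunov-type operator. For mean-field equations,
Goreac \cite{Goreac14} studied approximate and exact controllability, and Yu \cite{Yu}
obtained Gramian and Kalman criteria. The initial-time dichotomy of \cite{SYZ} has since
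been extended to stabilizability in \cite{SYZ2}, and An, Gao, and Wang \cite{AGW}
constructed the controls of minimal norm. These results concern the limit equation.
System \eqref{eq:N} is not backward-structured, since agent $i$ has no integrand against
$W^j$ for $j\ne i$. In this respect it also differs from the particle approximations of
mean-field backward SDEs studied in \cite{BDLP,GHW}. Populations with individual
control-dependent noise appear in linear-quadratic social control, see Wang and Zhang
\cite{WZ}, where the objective is a fixed quadratic cost.

\medskip

The closest result for \eqref{eq:N} is due to L\"u and Wang \cite{LW}. Extending the
subspace iteration of Goreac \cite{Goreac08}, they characterized approximate and exact
null controllability of all constant-coefficient linear SDEs with multidimensional noise.
For each fixed $N$, their test decides whether $\cE_N(T,\cdot)$ vanishes identically. It
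does not estimate the error when the test fails, which is the case that interests us.
Mean-square stabilization with control-dependent noise goes back at least to Willems and
Willems \cite{WW}. Ait Rami and Zhou \cite{AZ} treated it by linear matrix inequalities,
and Jia, Ni, and Wang \cite{JNW} studied the optimal stabilizing rate of a fixed system.
We have not found the asymptotics of $\cE_N$ in the literature.

\medskip

This paper determines these asymptotics for arbitrary coefficients and every common
initial state. For a subspace $D\subseteq\R^n$, let $\cU(D)$ be the subspace produced by
the reachability recursion of \cite{SYZ} when the diffusion control is confined to $D$; see
\eqref{eq:UV}. The map $\cU$ is monotone. Put $D_0=\R^n$ and $D_{k+1}=\cU(D_k)$, and let
$D_{\max}=D_n$ and $D_{\min}$ be the largest and the smallest fixed point of $\cU$.
Our results fall into three groups.

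\medskip

(i) Outside the largest fixed point, the error is polynomial. Theorem \ref{thm:poly}
shows that
$$
\cE_N(T,x)\asymp N^{-k},\qquad x\in D_k\setminus D_{k+1},\quad 0\les k\les n-1.
$$
Here $D_1$ is the space of states that \eqref{eq:MF} can steer to the origin. Thus the
rate $1/N$ given by independent copies is optimal precisely on $D_1\setminus D_2$.

\medskip

(ii) Between the two fixed points, the error is stretched-exponential. This is our main
result, Theorem \ref{thm:main}:
$$
\log\cE_N(T,x)=-T\lambda_x(N)+O(\log N),\quad \lambda_x(N)\sim c_xN^{1/\kappa_x},
\qquad x\in D_{\max}\setminus D_{\min}.
$$
The rate $\lambda_x(N)$ is given by matrix inequalities whose size does not depend on $N$.
The number $\kappa_x$ is rational and lies between $1$ and $\max\{1,4n-4\}$. Its
denominator is at most $n$, and a weighted subspace recursion computes it; see Proposition
\ref{prop:finite}. On $D_{\min}$ the error is zero. We include this last case to complete
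the classification. It follows from the method of \cite{LW}, and we do not regard it as new.

\medskip

(iii) The two mean-field criteria have an exact meaning for finite populations. By Theorem
\ref{thm:dichotomy}, the zero-time criterion holds if and only if the worst error over
common initial states of unit norm tends to zero. The positive-time criterion holds if and
only if the same is true over all configurations of unit mean square. In both cases the
worst error is zero or obeys the law in (ii). Under the zero-time criterion, Theorem
\ref{thm:energy} shows that accuracies far beyond $1/N$ require asymptotically no more
energy than the mean-field problem. Examples show that the bounds on $k$ and $\kappa_x$ are
attained and that every rational $\kappa_x\ges1$ occurs.

\medskip

Two devices in our proofs are used in \cite[Sections 2.2 and 2.3]{LW} for a fixed null
controllable system. They are convex separation, which produces a feedback, and
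semialgebraicity, which bounds its gain polynomially. We use them at the critical decay
rate, on a suitable subsystem, and with $N$ as the parameter. The weights that determine
$\kappa_x$ are characteristic exponents in the sense of Lyapunov. The way in which they
count applications of the drift matrix recalls Seidman's law for fast controls
\cite{Seidman}.

\medskip

Section \ref{sec:poly} introduces the subspaces and proves the polynomial law. Section
\ref{sec:exp} proves the stretched-exponential law and computes its exponent. Section
\ref{sec:MF} returns to the mean-field system and gives the examples.

\section{Polynomial Decay of the Terminal Error}\label{sec:poly}

For a subspace $S\subseteq\R^n$, let $I_S$ and $Q_S$ be the orthogonal projections onto $S$
and $S^\perp$, and let $\Sym(S)$ be the space of symmetric $n\times n$ matrices with range
in $S$. Matrices carry the Frobenius norm and the semidefinite order, and
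$|x|_P^2\deq\lan Px,x\ran$ for $P\ges0$. Inclusions and inequalities between pairs are
componentwise. For $\bm x=(x^1,\ldots,x^N)$, we write
$$
x^\circ\deq\frac1N\sum_ix^i,\qquad \tilde x^i\deq x^i-x^\circ,\qquad
\|\bm x\|^2\deq\frac1N\sum_i|x^i|^2=|x^\circ|^2+\|\tilde{\bm x}\|^2,
$$
and matrices act on $\bm x$ componentwise. Constants denoted by $K$ may depend on the
coefficients, the horizon, and the vectors and subspaces that have been fixed, but never on
the population size or the control. We write $a_N\asymp b_N$ if
$K^{-1}b_N\les a_N\les Kb_N$.

\medskip

The {\it energy} of a control is
$\cJ_N(\bm u,\bm z)\deq\E\int_0^T(\|\bm u\|^2+\|\bm z\|^2)ds$. It\^o's formula and
Gronwall's inequality give
\begin{equation}\label{eq:apriori}
\sup_{0\les s\les T}\E\|\bm X(s)\|^2\les K\big[\|\bm x\|^2+\cJ_N(\bm u,\bm z)\big].
\end{equation}
The average and the centered states satisfy
\begin{equation}\label{eq:split}\begin{aligned}
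dX^\circ&=(\hA X^\circ+\hB u^\circ+\hC z^\circ)ds+\frac1N\sum_jz^jdW^j,\\
d\tilde X^i&=(A\tilde X^i+B\tilde u^i+C\tilde z^i)ds
+\sum_j\Big(\delta_{ij}-\frac1N\Big)z^jdW^j.
\end{aligned}\end{equation}
Since $\sum_i(\delta_{ij}-1/N)^2=1-1/N$, their quadratic variation matrices are given by
\begin{equation}\label{eq:QV}
d\lan X^\circ\ran=\frac1N\Gamma\,ds,\qquad
\frac1N\sum_id\lan\tilde X^i\ran=\Big(1-\frac1N\Big)\Gamma\,ds,
\end{equation}
where
$\Gamma\deq N^{-1}\sum_iz^i(z^i)^\top=z^\circ(z^\circ)^\top+N^{-1}\sum_i\tilde z^i(\tilde z^i)^\top$.

\subsection{Restricted reachable subspaces}

Given a subspace $D\subseteq\R^n$, set $V_0(D)=\im B$ and
$$
V_{j+1}(D)=V_j(D)+AV_j(D)+C\big(V_j(D)\cap D\big),\qquad j\ges0.
$$
A dimension count shows that this sequence is constant from $j=n-1$ on. Define
\begin{equation}\label{eq:UV}
\cV(D)\deq V_{n-1}(D),\qquad
\cU(D)\deq\sum_{j=0}^{n-1}\hA^j\Big(\im\hB+\hC\big(\cV(D)\cap D\big)\Big).
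\end{equation}
Thus $\cV(D)$ is the smallest subspace $F$ with $\im B+AF+C(F\cap D)\subseteq F$, and
$\cU(D)$ is the smallest $\hA$-invariant subspace containing $\im\hB+\hC(\cV(D)\cap D)$.
Both are monotone in $D$.

The spaces $V\deq\cV(\R^n)$ and $U\deq\cU(\R^n)$ are those denoted by $V_{n-1}$ and
$U_{2n-1}$ in \cite{SYZ}. Recall that \eqref{eq:MF} is exactly controllable on $[t,T]$ if
any two square-integrable states, measurable at times $t$ and $T$ respectively, can be
joined. By \cite[Theorems 2.11 and 3.8]{SYZ},
\begin{equation}\label{eq:criteria}
\text{\eqref{eq:MF} is exactly controllable on $[t,T]$}\quad\Longleftrightarrow\quad
\begin{cases}U=\R^n,&t=0,\\ U=V=\R^n,&t>0.\end{cases}
\end{equation}

By monotonicity, the iterates $D_k$ of $\R^n$ under $\cU$ decrease, and those of $\{0\}$
increase. After at most $n$ steps they reach the largest fixed point $D_{\max}$ and the
smallest fixed point $D_{\min}$, respectively. Put
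$$
F_{\max}\deq\cV(D_{\max}),\qquad F_{\min}\deq\cV(D_{\min}),\qquad
Z_{\max}\deq D_{\max}\cap F_{\max}.
$$
We call a pair of subspaces $(E,F)$ {\it closed} if
$$
\im\hB+\hA E+\hC(E\cap F)\subseteq E,\qquad \im B+AF+C(E\cap F)\subseteq F,
$$
and we write $\cX(E,F)\deq\{\bm x:x^\circ\in E,\ \tilde x^1,\ldots,\tilde x^N\in F\}$.

\begin{lemma}\label{lem:closed}
The pairs $(D_k,\cV(D_k))$ and $(D_{\min},F_{\min})$ are closed. If $(E,F)$ is closed, then
\begin{enumerate}[\rm(i)]
\item $\cV(E)\subseteq F$ and $(D_{\min},F_{\min})\subseteq(E,F)$;
\item a solution of \eqref{eq:N} that starts in $\cX(E,F)$ stays there, provided that every
$z^i$ takes values in $E\cap F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the spaces $D=D_k$ and $D=D_{\min}$ is $\hA$-invariant and contains $\cU(D)$, which
gives the first assertion. If $(E,F)$ is closed, minimality gives $\cV(E)\subseteq F$ and
then $\cU(E)\subseteq E$. Hence all iterates of $\{0\}$ lie in $E$, and (i) follows.
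Assertion (ii) is read off from \eqref{eq:split}.
\end{proof}

\subsection{Two-sided estimates}

We start with the lower bound. The next lemma says that a small terminal error forces the
diffusion control to lie close to each $D_k$, with a loss of one factor $N$ at each step.

\begin{lemma}\label{lem:leak}
For a solution of \eqref{eq:N}, set $\varepsilon\deq\E\|\bm X(T)\|^2$ and
$\zeta(S)\deq\E\int_0^T\|Q_S\bm z\|^2ds$. Then, for $0\les k\les n$ and with $K$
independent of $\bm x$,
\begin{equation}\label{eq:leak}
\|Q_V\tilde{\bm x}\|^2\les K\varepsilon,\qquad
|Q_{D_{k+1}}x^\circ|^2\les KN^k\varepsilon,\qquad
\zeta(Z_{\max})\les KN^n\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Fix a subspace $D$, and let $F=\cV(D)$ and $E=\cU(D)$. We have $Q_FB=0$, $Q_E\hB=0$,
$Q_FA=Q_FAQ_F$, and $Q_E\hA=Q_E\hA Q_E$. Moreover, $Q_FC$ and $Q_E\hC$ vanish on $F\cap D$,
so
$$
|Q_FCz|+|Q_E\hC z|\les K|Q_{F\cap D}z|\les K\big(|Q_Fz|+|Q_Dz|\big),\qquad z\in\R^n.
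$$
Let $\phi_1=\E\|Q_F\tilde{\bm X}\|^2$, $\phi_2=\E|Q_EX^\circ|^2$, and
$\psi_S=\E\|Q_S\bm z\|^2$. By \eqref{eq:split}, \eqref{eq:QV}, the bound $1-1/N\ges1/2$,
and Young's inequality, for almost every $s$,
\begin{align*}
\dot\phi_1&\ges-K\phi_1-K\phi_1^{1/2}\big(\psi_F^{1/2}+\psi_D^{1/2}\big)+\tfrac12\psi_F
\ges-K\phi_1-\psi_D+\tfrac14\psi_F,\\
\dot\phi_2&\ges-K\phi_2-\psi_F-\psi_D+N^{-1}\psi_E.
\end{align*}
Multiply by $e^{Ks}$ and integrate over $[0,T]$. Since $\phi_1(T),\phi_2(T)\les\varepsilon$,
we obtain successively
\begin{align}
\|Q_F\tilde{\bm x}\|^2+\zeta(F)&\les K[\varepsilon+\zeta(D)],\label{eq:leak1}\\
|Q_Ex^\circ|^2+N^{-1}\zeta(E)&\les K[\varepsilon+\zeta(D)].\label{eq:leak2}
\end{align}
As $\zeta(D_0)=0$, induction in \eqref{eq:leak2} gives $\zeta(D_k)\les KN^k\varepsilon$ and
the second estimate in \eqref{eq:leak}. The first is \eqref{eq:leak1} with $D=\R^n$. The
third follows from \eqref{eq:leak1} with $D=D_n$, because
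$\zeta(Z_{\max})\les K[\zeta(D_{\max})+\zeta(F_{\max})]$.
\end{proof}

For the upper bound we shall concatenate controls. Suppose that a control has been chosen
for each vector in a basis of some subspace. A square-integrable random state in that
subspace, given at a time $t$, is then handled by linearity: the chosen controls are driven
by the Brownian increments after $t$ and multiplied by the coordinates of the state. These
coordinates are independent of the increments, so quadratic estimates are preserved.

\begin{lemma}\label{lem:null}
Let $D$ be a subspace, $x\in\cU(D)$, and $T>0$. Then \eqref{eq:MF} can be steered from
$X(0)=x$ to $X(T)=0$ with $z$ taking values in $\cV(D)\cap D$.
\end{lemma}

\begin{proof}
Let $F=\cV(D)$, and consider first the equation
\begin{equation}\label{eq:SDE}
dY=(AY+Bu+Cz)ds+z\,dW,\qquad z(s)\in F\cap D.
\end{equation}
The states in $F$ that can be steered to zero in time $\delta$ form a subspace that
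increases with $\delta$. It therefore equals a fixed subspace $F'$ for all
$\delta\les2\delta_0$, with some $\delta_0>0$. Let $\delta\les\delta_0$. If $y\in F'$, the
zero control takes $e^{-\delta A}y$ to $y$ in time $\delta$, so $e^{-\delta A}y\in F'$.
Hence $AF'\subseteq F'$. Next, take constant controls $u\in\R^m$ and $z\in F'\cap D$. They
take
$$
y_\delta\deq-\int_0^\delta e^{-sA}(Bu+Cz)ds\in F
\qquad\text{to}\qquad Y(\delta)=\int_0^\delta e^{(\delta-s)A}z\,dW(s)\in F'.
$$
By concatenation, $y_\delta\in F'$. Dividing by $\delta$ and letting $\delta\to0$ gives
$Bu+Cz\in F'$. The minimality of $\cV(D)$ now yields $F'=F$.

Return to \eqref{eq:MF}. By \eqref{eq:UV} and the Kalman theorem, there is a deterministic
control on $[0,T/2]$, with $z\in F\cap D$, for which $\E X(T/2)=0$. Then
$X(T/2)=\int_0^{T/2}e^{(T/2-s)A}z\,dW$ lies in $F$. Steer this state to zero along
\eqref{eq:SDE} on $[T/2,T]$ by concatenation. Its coordinates are centered, so the
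resulting state and controls have mean zero. They therefore satisfy \eqref{eq:MF} as well.
\end{proof}

The next lemma is the usual coupling with independent copies. What matters for us is that
all agents end at the same point, so that the construction can be repeated.

\begin{lemma}\label{lem:copies}
Let $(u,z)$ steer \eqref{eq:MF} from $X(0)=x$ to $X(T)=0$. Let $(u^i,z^i)$ be its copy
driven by $W^i$, and start \eqref{eq:N} from the common state $x$. Then
$X^1(T)=\cdots=X^N(T)$ and
$$
\E\|\bm X(T)\|^2\les\frac KN\Big[|x|^2+\E\int_0^T(|u|^2+|z|^2)ds\Big].
$$
\end{lemma}

\begin{proof}
Let $\Xi^i$ be the copy of the mean-field state driven by $W^i$, and put
$\beta^i=\bar A\Xi^i+\bar Bu^i+\bar Cz^i$. By uniqueness, $X^i=\Xi^i+\Delta$, where
$\dot\Delta=\hA\Delta+\beta^\circ-\E\beta^\circ$ and $\Delta(0)=0$. We have $\Xi^i(T)=0$,
and $\E|\beta^\circ-\E\beta^\circ|^2\les N^{-1}\E|\beta^1|^2$ by independence. The assertion
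follows.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $T>0$, $0\les k\les n-1$, and $x\in D_k\setminus D_{k+1}$. Then
$$
\cE_N(T,x)\asymp N^{-k},\qquad N\ges2,
$$
and the upper bound is achieved by controls whose energy is bounded in $N$.
\end{theorem}

\begin{proof}
The lower bound is contained in \eqref{eq:leak}. For $k=0$, the upper bound follows from
\eqref{eq:apriori} with the zero control. For $k\ges1$, divide $[0,T]$ into $k$ equal
intervals. Suppose that at the beginning of one of them the agents share a state in
$D_j=\cU(D_{j-1})$. Apply Lemma \ref{lem:null} with $D=D_{j-1}$ to a basis of $D_j$, and
use the copies of Lemma \ref{lem:copies}. At the end of the interval the agents again share
a state, which lies in $D_{j-1}$ by Lemma \ref{lem:closed}(ii). The mean square has been
multiplied by at most $K/N$, and the energy spent is at most $K$ times the mean square at
the beginning. Taking $j=k,\ldots,1$ completes the proof.
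\end{proof}

\section{Stretched-Exponential Decay of the Terminal Error}\label{sec:exp}

On $D_{\max}$ the preceding construction can be repeated any number of times, so the error
is smaller than every power of $1/N$. We now find its actual size.

\subsection{Matrix inequalities and feedback controls}

We replace $N$ by a real parameter $\nu\ges2$. Let $(E,F)$ be a closed pair and
$\lambda\in\R$. For positive-semidefinite $\Pi\in\Sym(E)$ and $P\in\Sym(F)$, set
$R\deq\nu^{-1}\Pi+(1-\nu^{-1})P$ and
\begin{equation}\label{eq:forms}\begin{aligned}
\widehat H_\lambda(v,u,z)&\deq\lambda|v|_\Pi^2+2\lan\Pi v,\hA v+\hB u+\hC z\ran+|z|_R^2,\\
H_\lambda(y,u,z)&\deq\lambda|y|_P^2+2\lan Py,Ay+Bu+Cz\ran+|z|_R^2.
\end{aligned}\end{equation}
Let $\sC_{\nu,\lambda}(E,F)$ be the set of those pairs $(\Pi,P)$ for which both forms are
nonnegative for all $v\in E$, $y\in F$, $u\in\R^m$, and $z\in E\cap F$. It is a convex cone
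that increases with $\lambda$. We abbreviate
$\sC_{\nu,\lambda}\deq\sC_{\nu,\lambda}(D_{\max},F_{\max})$.

The following lemma converts these inequalities into operator bounds. It is essential that
the constants do not depend on how degenerate $\Pi$ and $P$ are.

\begin{lemma}\label{lem:bounds}
Let $(\Pi,P)\in\sC_{\nu,\lambda}(E,F)$ and $\Lambda\ges\max\{1,\lambda\}$. Then, for
$v\in E$, $y\in F$, and $z\in E\cap F$,
\begin{equation}\label{eq:bounds}\begin{gathered}
\Pi\hB=0,\qquad PB=0,\qquad |\hA v|_\Pi^2\les K\Lambda^2|v|_\Pi^2,\qquad
|Ay|_P^2\les K\Lambda^2|y|_P^2,\\
|\hC z|_\Pi^2+|Cz|_P^2\les K\Lambda|z|_R^2,
\end{gathered}\end{equation}
where $K$ depends only on the coefficients. The pair $(E\cap\ker\Pi,F\cap\ker P)$ is
closed, and $\lambda\ges-2|\hA|$ if $\Pi\ne0$. Conversely, a positive-semidefinite pair in
$\Sym(E)\times\Sym(F)$ that satisfies \eqref{eq:bounds} with some $K$ belongs to
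$\sC_{\nu,(2\sqrt K+K)\Lambda}(E,F)$.
\end{lemma}

\begin{proof}
We treat $\Pi$; the argument for $P$ is identical. Since $\widehat H_\lambda$ is affine in
$u$, we have $\Pi\hB=0$. The nonnegative form $\widehat H_\lambda(\cdot,0,0)$ on $E$
vanishes at every $v\in E\cap\ker\Pi$. Hence so does its polar form, which gives
$\Pi\hA v=0$. Therefore $\hA$ induces an operator $M$ on $E/(E\cap\ker\Pi)$, and the
eigenvalues of $M$ are eigenvalues of $\hA$. In particular, $|\tr M|+|\tr M^2|\les K$.

Write $M$ in a basis that is orthonormal for $|\cdot|_\Pi$, and let $M_s$ and $M_a$ be its
symmetric and skew-symmetric parts. Then $2M_s+\lambda I\ges0$. Taking the trace gives
$\lambda\ges-2|\hA|$ if $\Pi\ne0$. It also gives
$$
|2M_s+\Lambda I|\les\tr(2M_s+\Lambda I)\les K\Lambda,\qquad
|M_a|^2=|M_s|^2-\tr M^2\les K\Lambda^2.
$$
This proves the bound on $\hA$. Consequently, with $K_1$ depending only on the coefficients,
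$$
0\les\widehat H_\lambda(v,0,z)\les K_1\Lambda|v|_\Pi^2+2\lan\Pi v,\hC z\ran+|z|_R^2.
$$
The choice $v=-\hC z/(K_1\Lambda)\in E$ yields $|\hC z|_\Pi^2\les K_1\Lambda|z|_R^2$.
Closedness of the pair of kernels is immediate from \eqref{eq:bounds}. The converse follows
from $2|\lan\Pi v,\hA v\ran|\les2\sqrt K\Lambda|v|_\Pi^2$ and
$2|\lan\Pi v,\hC z\ran|\les K\Lambda|v|_\Pi^2+|z|_R^2$.
\end{proof}

Let $E_{\nu,\lambda}\subseteq D_{\max}$ and $F_{\nu,\lambda}\subseteq F_{\max}$ be the
common kernels of the matrices $\Pi$ and $P$, respectively, as $(\Pi,P)$ ranges over
$\sC_{\nu,\lambda}$. They decrease with $\lambda$. Since $\sC_{\nu,\lambda}$ is a convex
cone, they are the kernels of a single element of it, and so they form a closed pair. We
shall show that the states in $\cX(E_{N,\mu},F_{N,\mu})$ can be made to decay at a rate
close to $\mu$. The first step is to find a subsystem on which the inequalities have only
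the trivial solution.

\begin{lemma}\label{lem:sub}
For every $\nu\ges2$ and $\mu\in\R$, there exist $\lambda\ges\mu-2n-1$ and a closed pair
$(E,F)\supseteq(E_{\nu,\mu},F_{\nu,\mu})$ such that $\sC_{\nu,\lambda}(E,F)=\{0\}$.
\end{lemma}

\begin{proof}
In this proof, $\delta$ and $b$ are positive numbers that may depend on all the data. We
first note that every element of a cone $\sC_{\nu,\lambda}(E,F)$ satisfies
\begin{equation}\label{eq:slack}
\widehat H_{\lambda+1}(v,u,z)\ges\delta\big(|v|_\Pi^2+|z|_R^2\big),\qquad
H_{\lambda+1}(y,u,z)\ges\delta\big(|y|_P^2+|z|_R^2\big).
\end{equation}
Indeed, \eqref{eq:bounds} gives $\widehat H_\lambda\ges\frac12|z|_R^2-b|v|_\Pi^2$ for some
$b\ges1$. As $\widehat H_\lambda\ges0$, we have
$\widehat H_{\lambda+1}\ges|v|_\Pi^2+\widehat H_\lambda/(2b)$, and the first inequality
follows. The second is similar.

The number $\dim E_{\nu,\lambda}+\dim F_{\nu,\lambda}$ is monotone in $\lambda$ and lies
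between $0$ and $2n$. Hence there is $\lambda\in\{\mu-2n-1,\ldots,\mu-1\}$ with
$$
(E,F)\deq(E_{\nu,\lambda},F_{\nu,\lambda})=(E_{\nu,\lambda+1},F_{\nu,\lambda+1}).
$$
Choose $(\Pi_0,P_0)\in\sC_{\nu,\lambda}$ whose kernels in $(D_{\max},F_{\max})$ are
$(E,F)$, and let $(\Pi_1,P_1)\in\sC_{\nu,\lambda}(E,F)$. We mark the associated forms by
the same indices. Decompose $v\in D_{\max}$ and $z\in Z_{\max}$ orthogonally as $v=v'+v''$
and $z=z'+z''$, with $v'\in E$ and $z'\in E\cap F$. The kernel of $R_0$ in $Z_{\max}$ is
$E\cap F$, so \eqref{eq:slack} gives
$$
\widehat H^0_{\lambda+1}(v,u,z)\ges\delta\big(|v''|^2+|z''|^2\big).
$$
Since $\Pi_1v''=0$, \eqref{eq:slack} and Young's inequality give
\begin{align*}
\widehat H^1_{\lambda+1}(v,u,z)
&=\widehat H^1_{\lambda+1}(v',u,z')+2\lan\Pi_1v',\hA v''+\hC z''\ran
+2\lan R_1z',z''\ran+|z''|_{R_1}^2\\
&\ges-b\big(|v''|^2+|z''|^2\big).
\end{align*}
The same estimates hold for $H^0_{\lambda+1}$ and $H^1_{\lambda+1}$. Thus
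$(\Pi_1+j\Pi_0,P_1+jP_0)\in\sC_{\nu,\lambda+1}$ for large $j$. By the choice of $\lambda$,
this pair vanishes on $(E,F)$. Hence $\Pi_1=0$ and $P_1=0$.
\end{proof}

We use three standard facts of real algebraic geometry; see \cite{BCR,vdD}.
\begin{enumerate}[(S1)]
\item A set defined from finitely many polynomial inequalities by Boolean operations and
real quantifiers is semialgebraic.
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A real semialgebraic function on a half-line $[r_0,\infty)$ either vanishes for all
large $r$ or is asymptotic to $cr^a$, with $c\ne0$ and $a$ rational.
\end{enumerate}

\begin{proposition}\label{prop:feedback}
Let $\nu(r)\ges2$ and $\mu(r)$ be real semialgebraic functions of $r\ges2$. There is $K_0$
such that, for every large $r$ for which $N=\nu(r)$ is an integer, some feedback
\begin{equation}\label{eq:feedback}
u^i=\Theta_1X^\circ+\Theta_2\tilde X^i,\qquad z^i=L_1X^\circ+L_2\tilde X^i
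\end{equation}
gives, for all $s\ges0$ and $\bm x\in\cX(E_{N,\mu(r)},F_{N,\mu(r)})$,
$$
\E\big[\|\bm X(s)\|^2+\|\bm u(s)\|^2+\|\bm z(s)\|^2\big]
\les r^{K_0}e^{-(\mu(r)-2n-1)s}\|\bm x\|^2.
$$
\end{proposition}

\begin{proof}
Fix $\nu$ and $\mu$, put $\theta=1/\nu$, and take $\lambda$ and $(E,F)$ from Lemma
\ref{lem:sub}. In $\Sym(E)\times\Sym(F)$, consider the convex cone of finite sums of
elements
\begin{align*}
&\big(\lambda vv^\top+va^\top+av^\top+\theta zz^\top,\ (1-\theta)zz^\top\big),
&&a=\hA v+\hB u+\hC z,\\
&\big(\theta zz^\top,\ \lambda yy^\top+ya^\top+ay^\top+(1-\theta)zz^\top\big),
&&a=Ay+Bu+Cz,
\end{align*}
with $v\in E$, $y\in F$, $u\in\R^m$, and $z\in E\cap F$. Their inner products with
$(\Pi,P)$ are the forms \eqref{eq:forms}. This cone contains a pair that is negative
definite on $(E,F)$. Otherwise, separating it from the open cone of such pairs would
produce a nonzero element of $\sC_{\nu,\lambda}(E,F)$.

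Let $(v_j,u_j,z_j)$ and $(y_l,u_l',z_l')$ be the finitely many triples in such a sum. After
adding small terms, we may assume that the $v_j$ span $E$ and the $y_l$ span $F$. After
scaling, we may assume that
$$
S_1\deq\sum_jv_jv_j^\top\ges I_E,\qquad S_2\deq\sum_ly_ly_l^\top\ges I_F.
$$
With $\dagger$ denoting the pseudoinverse, set $\Theta_1=\sum_ju_jv_j^\top S_1^\dagger$ and
$L_1=\sum_jz_jv_j^\top S_1^\dagger$, and define $\Theta_2,L_2$ likewise from the second
family. Then $\Theta_1S_1=\sum_ju_jv_j^\top$, $L_1S_1=\sum_jz_jv_j^\top$, and
$$
\sum_jz_jz_j^\top-L_1S_1L_1^\top=\sum_j(z_j-L_1v_j)(z_j-L_1v_j)^\top\ges0.
$$
The same holds for the second family. Let $M_1=\hA+\hB\Theta_1+\hC L_1$ and
$M_2=A+B\Theta_2+CL_2$. On pairs $\Sigma=(\Sigma_1,\Sigma_2)$ of symmetric matrices, define
$$
\cM\Sigma\deq\big(M_1\Sigma_1+\Sigma_1M_1^\top+\theta\Gamma(\Sigma),\
M_2\Sigma_2+\Sigma_2M_2^\top+(1-\theta)\Gamma(\Sigma)\big),
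$$
where $\Gamma(\Sigma)=L_1\Sigma_1L_1^\top+L_2\Sigma_2L_2^\top$. For $S=(S_1,S_2)$, the pair
$\cM S+\lambda S$ is bounded above by the chosen sum. Therefore
\begin{equation}\label{eq:Lyap}
S\ges(I_{E_{\nu,\mu}},I_{F_{\nu,\mu}}),\qquad \cM S\les-(\mu-2n-1)S.
\end{equation}
Now let $(\nu,\mu)=(\nu(r),\mu(r))$. By (S1), the solutions
$(S,\Theta_1,\Theta_2,L_1,L_2)$ of \eqref{eq:Lyap} form a semialgebraic family of nonempty
sets indexed by $r$. By (S2) and (S3), we can select solutions that are bounded by a power
of $r$ for large $r$.

If $\nu=N$ is an integer, \eqref{eq:split} and \eqref{eq:QV} show that under
\eqref{eq:feedback} the pair
$$
\Sigma(s)\deq\Big(\E X^\circ(X^\circ)^\top,\ \frac1N\sum_i\E\tilde X^i(\tilde X^i)^\top\Big)
$$
solves $\dot\Sigma=\cM\Sigma$. The operator $\cM$ is the sum of a generator of congruences
and a positive map, so $e^{s\cM}$ preserves the order by the Lie product formula. For the
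initial states in the statement, $\Sigma(0)\les\|\bm x\|^2S$. Hence, by \eqref{eq:Lyap},
$$
\Sigma(s)\les\|\bm x\|^2e^{s\cM}S\les\|\bm x\|^2e^{-(\mu-2n-1)s}S.
$$
Taking traces and using the bounds on $S$ and the gains completes the proof.
\end{proof}

\subsection{Weights and the exponent}

For $x\in D_{\max}$ and $\nu\ges2$, define
\begin{equation}\label{eq:rate}
\lambda_x(\nu)\deq\inf\big\{\lambda:\ \Pi x\ne0\text{ for some }
(\Pi,P)\in\sC_{\nu,\lambda}\big\},
\end{equation}
with $\inf\varnothing=\infty$. By Lemmas \ref{lem:bounds} and \ref{lem:closed}(i), we have
$\lambda_x(\nu)\ges-2|\hA|$, and $\lambda_x(\nu)=\infty$ for $x\in D_{\min}$. To find the
growth of $\lambda_x$, we keep only the orders of magnitude in \eqref{eq:bounds}.

A {\it weight} on a finite-dimensional real space $E$ is a function
$f:E\to\R\cup\{-\infty\}$ such that $\{f\les r\}$ is a subspace for every $r\in\R$. It takes
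at most $\dim E$ finite values. For $\kappa>0$, a pair of weights $f$ on $D_{\max}$ and $g$
on $F_{\max}$ is called {\it $\kappa$-admissible} if
\begin{equation}\label{eq:adm}\begin{gathered}
f(\hB u)=g(Bu)=-\infty,\qquad f(\hA v)\les f(v)+2,\qquad g(Ay)\les g(y)+2,\\
\max\{f(\hC z),g(Cz)\}\les1+\max\{g(z),f(z)-\kappa\}
\end{gathered}\end{equation}
for all $u\in\R^m$, $v\in D_{\max}$, $y\in F_{\max}$, and $z\in Z_{\max}$. We say that
$\kappa$ is {\it admissible for $x$} if there is such a pair with $f(x)>-\infty$.

\begin{lemma}\label{lem:range}
Let $x\in D_{\max}\setminus D_{\min}$. Then $\kappa=1$ is admissible for $x$, and every
$\kappa$ admissible for $x$ satisfies $\kappa\les\max\{1,4n-4\}$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ equal $-\infty$ on $D_{\min}$ and $F_{\min}$, respectively, and $0$
elsewhere. This pair is $1$-admissible because $(D_{\min},F_{\min})$ is closed.

Now let $(f,g)$ be $\kappa$-admissible with $f(x)>-\infty$, and put $b=\max f-\kappa$. We
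have $g=-\infty$ on $V_0(D_{\max})$. By \eqref{eq:adm} and induction, $g\les b+2j-1$ on
$V_j(D_{\max})$ for $j\ges1$. Hence $f\les b+1+\max\{0,2n-3\}$ on $\hC Z_{\max}$. Since
$D_{\max}=\cU(D_{\max})$, formula \eqref{eq:UV} gives
$$
\max f\les b+1+\max\{0,2n-3\}+2(n-1),
$$
which is the asserted bound.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $x\in D_{\max}\setminus D_{\min}$.
\begin{enumerate}[\rm(i)]
\item The function $\lambda_x$ is finite and semialgebraic on $[2,\infty)$.
\item There are pairs $(\Pi_\nu,P_\nu)\in\sC_{\nu,\lambda_x(\nu)+1}$ with
$\tr\Pi_\nu+\tr P_\nu=1$ and $|x|_{\Pi_\nu}^2\ges\nu^{-K}$ for large $\nu$.
\item A number $\kappa>0$ is admissible for $x$ if and only if
$\lambda_x(\nu)\les K\nu^{1/\kappa}$ for some $K$ and all large $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\kappa>0$, write $\Lambda=\nu^{1/\kappa}$. A basis $(w_j)$ is called adapted to a
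chain of subspaces if each of them is spanned by part of the basis. We recall that any two
chains have a common adapted basis. For a basis adapted to the sublevel sets of a weight
$f$, we have $f(\sum a_jw_j)=\max\{f(w_j):a_j\ne0\}$, and we set
$$
\Phi_f\Big(\sum_ja_jw_j\Big)\deq\sum_j\Lambda^{f(w_j)}a_j^2,\qquad\Lambda^{-\infty}\deq0.
$$
If $M$ is a linear map between spaces with weights $f$ and $f'$, then, for any fixed
adapted bases,
\begin{equation}\label{eq:compare}
f'\circ M\les f+b\quad\Longrightarrow\quad\Phi_{f'}\circ M\les K\Lambda^b\Phi_f,
\end{equation}
with $K$ independent of $\Lambda$. This is clear on each basis vector, and it follows in
general from the Cauchy--Schwarz inequality.

Suppose that $(f,g)$ is $\kappa$-admissible with $f(x)>-\infty$. Let
$\Pi\in\Sym(D_{\max})$ and $P\in\Sym(F_{\max})$ represent $\Phi_f$ and $\Phi_g$. Let
$f_0,g_0$ be the restrictions of $f,g$ to $Z_{\max}$, and let $h=\max\{g_0,f_0-\kappa\}$. A
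basis adapted to both $f_0$ and $g_0$ is adapted to $h$, and in this basis
$\Phi_h\les\Phi_{g_0}+\nu^{-1}\Phi_{f_0}$. In a basis adapted both to $f$ and to
$Z_{\max}$, the coordinate projection of $D_{\max}$ onto $Z_{\max}$ does not increase $f$.
Hence \eqref{eq:compare} gives $\Phi_{f_0}\les K\Phi_f$ on $Z_{\max}$, and likewise
$\Phi_{g_0}\les K\Phi_g$. Thus
$$
\Phi_h(z)\les K|z|_R^2,\qquad z\in Z_{\max}.
$$
Applying \eqref{eq:compare} to $\hA$, $A$, $\hC$, and $C$ now turns \eqref{eq:adm} into
\eqref{eq:bounds}. Since $\Pi x\ne0$, Lemma \ref{lem:bounds} gives
$\lambda_x(\nu)\les K\nu^{1/\kappa}$ for all $\nu\ges2$.

By Lemma \ref{lem:range}, this applies to $\kappa=1$. So $\lambda_x$ is finite, and (i)
follows from (S1). By (S2), we can select semialgebraically a pair in
$\sC_{\nu,\lambda_x(\nu)+1}$ of total trace one with $|x|_{\Pi_\nu}^2>0$. Then (S3) gives
(ii).

Finally, suppose that $\lambda_x(\nu)\les K\Lambda$ for large $\nu$. With the pairs from
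(ii), define
$$
f(v)\deq\limsup_{\nu\to\infty}\frac{\log|v|_{\Pi_\nu}^2}{\log\Lambda},\qquad
g(y)\deq\limsup_{\nu\to\infty}\frac{\log|y|_{P_\nu}^2}{\log\Lambda}.
$$
These functions are nonpositive, and they are weights by the triangle inequality. We have
$f(x)>-\infty$ by (ii). Since $|z|_R^2\les|z|_P^2+\Lambda^{-\kappa}|z|_\Pi^2$, taking
logarithms in \eqref{eq:bounds} gives \eqref{eq:adm}.
\end{proof}

We can now prove the main theorem. Together with Theorem \ref{thm:poly}, it covers every
common initial state.

\begin{theorem}\label{thm:main}
Let $T>0$.
\begin{enumerate}[\rm(i)]
\item Let $x\in D_{\max}\setminus D_{\min}$. There is a largest number $\kappa_x$
admissible for $x$. It is rational, and $1\les\kappa_x\les\max\{1,4n-4\}$. As $N\to\infty$,
\begin{equation}\label{eq:law}
\log\cE_N(T,x)=-T\lambda_x(N)+O(\log N),\qquad\lambda_x(N)\sim c_xN^{1/\kappa_x},
\end{equation}
where $c_x>0$ does not depend on $T$.
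\item If $\bm x\in\cX(D_{\min},F_{\min})$, then $\cE_N(T,\bm x)=0$. In particular,
$\cE_N(T,x)=0$ for $x\in D_{\min}$ and all $N\ges2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\lambda_x$ were bounded above near infinity, every $\kappa$ would be admissible for
$x$ by Lemma \ref{lem:weights}(iii), contrary to Lemma \ref{lem:range}. Hence (S3) gives
$\lambda_x(\nu)\sim c_x\nu^a$ with $c_x>0$ and a rational $a>0$. By Lemma
\ref{lem:weights}(iii), the admissible numbers form the interval $(0,1/a]$. Thus
$\kappa_x=1/a$, and Lemma \ref{lem:range} gives its range.

For the upper bound on the error, apply Proposition \ref{prop:feedback} with $\nu(r)=r$ and
$\mu(r)=\lambda_x(r)-1$. By \eqref{eq:rate}, $x\in E_{N,\mu(N)}$. Therefore, for large $N$,
$$
\cE_N(T,x)\les N^{K_0}e^{-(\lambda_x(N)-2n-2)T}|x|^2.
$$

For the lower bound, take any control, and let $\varepsilon=\E\|\bm X(T)\|^2$. Replace each
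$z^i$ by its orthogonal projection onto $Z_{\max}$, and denote the new state by $\bm Y$. By
linearity, \eqref{eq:apriori}, and \eqref{eq:leak},
$$
\E\|\bm Y(T)\|^2\les2\varepsilon+K\zeta(Z_{\max})\les KN^n\varepsilon.
$$
By Lemma \ref{lem:closed}(ii), $\bm Y$ stays in $\cX(D_{\max},F_{\max})$. With
$(\Pi_N,P_N)$ from Lemma \ref{lem:weights}(ii) and $\lambda=\lambda_x(N)+1$, set
$$
\phi(s)\deq\E|Y^\circ(s)|_{\Pi_N}^2+\frac1N\sum_i\E|\tilde Y^i(s)|_{P_N}^2
\les\E\|\bm Y(s)\|^2.
$$
Writing $\bm z$ for the projected control, we obtain from \eqref{eq:split} and
\eqref{eq:QV} that
$$
\dot\phi+\lambda\phi=\E\widehat H_\lambda(Y^\circ,u^\circ,z^\circ)
+\frac1N\sum_i\E H_\lambda(\tilde Y^i,\tilde u^i,\tilde z^i)\ges0.
$$
Hence $KN^n\varepsilon\ges\phi(T)\ges e^{-\lambda T}|x|_{\Pi_N}^2\ges N^{-K}e^{-\lambda T}$
for large $N$. This proves \eqref{eq:law}.

(ii) Fix $N$, and apply Proposition \ref{prop:feedback} with $\nu(r)=N$ and $\mu(r)=r$. The
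closed pair $(E_{N,r},F_{N,r})$ contains $(D_{\min},F_{\min})$. Thus
$\cE_N(T,\bm x)\les r^{K_0}e^{-(r-2n-1)T}\|\bm x\|^2$, and we let $r\to\infty$.
\end{proof}

The exponent can be found by linear algebra alone. Let $\kappa=p/q\ges1$ be rational, and
put $\ell=2n(\kappa+1)$. Consider nondecreasing families of pairs of subspaces
$(E(r),F(r))$, $r\in q^{-1}\mathbb Z$, that equal $(D_{\max},F_{\max})$ for $r\ges0$, are
constant for $r\les-\ell$, and satisfy
\begin{equation}\label{eq:recursion}\begin{aligned}
\im\hB+\hA E(r-2)+\hC\big[F(r-1)\cap E(r-1+\kappa)\big]&\subseteq E(r),\\
\im B+AF(r-2)+C\big[F(r-1)\cap E(r-1+\kappa)\big]&\subseteq F(r).
\end{aligned}\end{equation}
Only finitely many subspaces and inclusions are involved. Starting from zero subspaces at
the negative levels and enlarging the right side of any violated inclusion, we reach the
smallest such family in finitely many steps. Let $E^\kappa$ be its member $E(-\ell)$.

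\begin{proposition}\label{prop:finite}
Let $x\in D_{\max}\setminus D_{\min}$. The denominator of $\kappa_x$ is at most $n$, and a
rational $\kappa\ges1$ satisfies $\kappa\les\kappa_x$ if and only if $x\notin E^\kappa$.
Thus finitely many such tests determine $\kappa_x$.
\end{proposition}

\begin{proof}
For the first assertion we use Poincar\'e's rotation number. Let $\kappa=\kappa_x$, and let
$(f,g)$ be $\kappa$-admissible with $f(x)>-\infty$. Let $G$ be the set of integer
translates of the finite values of $f$, and let $[r]$ be the largest element of $G$ not
exceeding $r$. The map $\rho(r)=[r-\kappa]$ of $G$ is nondecreasing and commutes with
integer translations. Since $G/\mathbb Z$ has at most $n$ elements, there are $r_0\in G$
and integers $p$ and $1\les q\les n$ with $\rho^q(r_0)=r_0-p$. As $\rho(r)\les r-\kappa$,
we have $\kappa'\deq p/q\ges\kappa$.

The sequence $\rho^j(r)+j\kappa'$ is periodic for $r=r_0$. By comparison with integer
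translates of $r_0$, it is bounded for every $r\in G$. So we may define
$$
\sigma(r)\deq\sup_{j\ges0}\big\{\rho^j([r])+j\kappa'\big\},\quad r\in\R,\qquad
\sigma(-\infty)\deq-\infty.
$$
This function is nondecreasing, commutes with integer translations, and satisfies
$\sigma(r-\kappa)\les\sigma(r)-\kappa'$ for $r\in G$. Applying it to \eqref{eq:adm} shows
that $(\sigma\circ f,\sigma\circ g)$ is $\kappa'$-admissible. By maximality,
$\kappa_x=p/q$.

Now let $\kappa=p/q\ges1$ be any rational number admissible for $x$. Rounding the weights
up, we may assume that their finite values lie in $q^{-1}\mathbb Z$. Together, $f$ and $g$
have at most $2n$ finite values. If two consecutive ones differ by more than $\kappa+1$,
raise all values below that gap by the same amount, so that the gap becomes $\kappa+1$.
This preserves \eqref{eq:adm}. Indeed, consider a valid inequality $a\les b+d$ between
finite values $a,b$, with $d\in\{2,1,1-\kappa\}$. If $a$ lies above the gap, so does $b$.
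If both lie on the same side, nothing changes. If only $b$ lies above, then afterwards
$b-a\ges\kappa+1>-d$.

After these reductions and a translation, all finite values lie in $(-\ell,0]$. The
sublevel sets of $f$ and $g$ then form a family as in \eqref{eq:recursion} with
$x\notin E(-\ell)$. Hence $x\notin E^\kappa$. Conversely, the smallest family defines a
$\kappa$-admissible pair by $f(v)=\inf\{r:v\in E(r)\}$ and $g(y)=\inf\{r:y\in F(r)\}$, and
$f(x)>-\infty$ if $x\notin E^\kappa$.
\end{proof}

\section{Relationships with the Mean-Field System}\label{sec:MF}

We now compare the finite population with its limit. Define the worst-case errors over
common initial states and over arbitrary configurations by
$$
\cE_N^0(T)\deq\sup_{|x|=1}\cE_N(T,x),\qquad
\cE_N^+(T)\deq\sup_{\|\bm x\|=1}\cE_N(T,\bm x).
$$
If $U=\R^n$, then $D_{\max}=\R^n$ and $F_{\max}=V$, so the polynomial case does not occur.
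If moreover $D_{\min}\ne\R^n$, we set
$$
\lambda_*(\nu)\deq\inf_{x\in\R^n}\lambda_x(\nu)=\min_{1\les j\les n}\lambda_{e_j}(\nu),
$$
where $e_1,\ldots,e_n$ is the standard basis. By (S3), one basis vector $x_*$ attains the
minimum for all large $\nu$. Hence $\lambda_*(N)\sim c_*N^{1/\kappa_*}$, with $c_*=c_{x_*}$
and $\kappa_*=\kappa_{x_*}$.

The following theorem shows that the dichotomy between the two initial times becomes, for
finite populations, a dichotomy between common and heterogeneous initial states.

\begin{theorem}\label{thm:dichotomy}
Let $T>0$.
\begin{enumerate}[\rm(i)]
\item System \eqref{eq:MF} is exactly controllable at the zero initial time if and only if
$\cE_N^0(T)\to0$. In that case, either $D_{\min}=\R^n$ and $\cE_N^0(T)=0$ for all $N$, or
$D_{\min}\ne\R^n$ and
$$
\log\cE_N^0(T)=-T\lambda_*(N)+O(\log N).
$$
\item System \eqref{eq:MF} is exactly controllable at positive initial times if and only if
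$\cE_N^+(T)\to0$. In that case, the same alternative holds for $\cE_N^+(T)$, with the same
rate $\lambda_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{eq:criteria}. If $U\ne\R^n$, then \eqref{eq:leak} with $k=0$ gives
$\cE_N^+(T)\ges\cE_N^0(T)\ges1/K$. If $V\ne\R^n$, take a unit vector $v\in V^\perp$ and
$\bm x=\sqrt{N/2}\,(v,-v,0,\ldots,0)$. The first estimate in \eqref{eq:leak} gives
$\cE_N^+(T)\ges1/K$.

Now let $U=\R^n$. The space $\cX(\R^n,V)$ contains all common initial states, and it
contains all configurations if $V=\R^n$. If $D_{\min}=\R^n$, then $F_{\min}=V$, and Theorem
\ref{thm:main}(ii) applies. Otherwise, let $\mu(r)=\lambda_*(r)-1$. Then
$E_{N,\mu(N)}=\R^n$, and $F_{N,\mu(N)}=V$ by Lemma \ref{lem:closed}(i). For large $N$,
Proposition \ref{prop:feedback} provides a feedback with
\begin{equation}\label{eq:worst}
\E\big[\|\bm X(s)\|^2+\|\bm u(s)\|^2+\|\bm z(s)\|^2\big]
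\les N^{K_0}e^{-(\lambda_*(N)-2n-2)s}\|\bm x\|^2,\qquad\bm x\in\cX(\R^n,V).
\end{equation}
This gives the upper bounds. The lower bounds follow from \eqref{eq:law} at $x_*$.
\end{proof}

The definition of $\cE_N$ places no restriction on the energy. We next show that most of
the attainable accuracy can be had with bounded energy. Let $J(T,x)$ be the minimum of
$\E\int_0^T(|u|^2+|z|^2)ds$ over the controls that steer \eqref{eq:MF} from $X(0)=x$ to
$X(T)=0$. For \eqref{eq:N} with common initial state $x$, let
$$
J_N(T,x;\varepsilon)\deq\inf\big\{\cJ_N(\bm u,\bm z):\E\|\bm X(T)\|^2\les\varepsilon\big\}.
$$

\begin{theorem}\label{thm:energy}
Suppose that $U=\R^n$ and $D_{\min}\ne\R^n$. Let $\varepsilon_N>0$ satisfy
$\varepsilon_N\to0$ and
$$
\frac{\log(1/\varepsilon_N)}{c_*N^{1/\kappa_*}}\longrightarrow\tau\in[0,\infty].
$$
If $\tau<T$, then for every $x\in\R^n$,
$$
J(T,x)\les\liminf_{N\to\infty}J_N(T,x;\varepsilon_N)
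\les\limsup_{N\to\infty}J_N(T,x;\varepsilon_N)\les J(T-\tau,x).
$$
In particular, $J_N(T,x;\varepsilon_N)\to J(T,x)$ when $\tau=0$. If $\tau>T$, then
$J_N(T,x_*;\varepsilon_N)=\infty$ for all large $N$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq:law}. Let $\tau<T$.

We first prove the lower bound. Let $\cN$ map a control of \eqref{eq:MF} to the terminal
state reached from $X(0)=0$. It is onto by \eqref{eq:criteria}, so the null control of
minimal energy has the form $(u_*,z_*)=\cN^*\xi$, with $\cN\cN^*\xi=-e^{T\hA}x$. By
\cite[Lemma 3.3]{SYZ},
$$
u_*=B^\top Y+\bar B^\top\E Y,\qquad z_*=C^\top Y+\bar C^\top\E Y+Z,
$$
where $dY=-(A^\top Y+\bar A^\top\E Y)ds+Z\,dW$ and $Y(T)=\xi$. Thus
$J(T,x)=-\lan e^{T\hA}x,\E\xi\ran=-\lan x,Y(0)\ran$. Mark by $i$ the copies of these
processes driven by $W^i$. For any control of \eqref{eq:N}, It\^o's formula gives
\begin{align*}
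J(T,x)+\frac1N\sum_i\E\lan X^i(T),\xi^i\ran
&=\frac1N\sum_i\E\int_0^T\big(\lan u^i,u_*^i\ran+\lan z^i,z_*^i\ran\big)ds\\
&\quad+\E\int_0^T\lan\bar AX^\circ+\bar Bu^\circ+\bar Cz^\circ,Y^\circ-\E Y\ran ds.
\end{align*}
By independence, $\E|Y^\circ-\E Y|^2\les K/N$. If the control has energy $\cJ$ and error at
most $\varepsilon_N$, then \eqref{eq:apriori} and the Cauchy--Schwarz inequality yield
$$
J(T,x)\les\cJ^{1/2}J(T,x)^{1/2}+K\varepsilon_N^{1/2}+KN^{-1/2}(1+\cJ^{1/2}).
$$
The lower bound follows.

For the upper bound, fix $0<\delta<(T-\tau)/2$ and a positive integer $k\ges K_0$, with
$K_0$ as in \eqref{eq:worst}. On $[0,T-\tau-2\delta]$, use copies of the optimal mean-field
control for that horizon. This costs $J(T-\tau-2\delta,x)$ and, by Lemma \ref{lem:copies},
leaves a common state of mean square $O(1/N)$. During the next $\delta$ units of time,
repeat the construction of Lemma \ref{lem:copies} $k$ times. This costs $O(1/N)$ and leaves
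a common state of mean square $O(N^{-k-1})$. On the remaining interval, of length
$\tau+\delta$, use the feedback in \eqref{eq:worst}. Its energy is $O(1/N)$, and the final
error is at most $Ke^{-(\tau+\delta)\lambda_*(N)}\les\varepsilon_N$ for large $N$. Hence
the upper limit is at most $J(T-\tau-2\delta,x)$.

It remains to check that $\limsup_{h\downarrow0}J(T'-h,x)\les J(T',x)$ for $T'>0$. Let
$(u,z)$ be optimal on $[0,T']$. Solve \eqref{eq:MF} as a backward equation on $[0,T']$, with
terminal value zero and with $u\mathbf 1_{[0,T'-h]}$ in place of $u$. The solution
$(X_h,z_h)$ vanishes on $[T'-h,T']$. By the standard stability estimate, $X_h(0)\to x$ and
$z_h\to z$ in $L^2$. Add a null control for $x-X_h(0)$ on $[0,T'/2]$, whose energy tends to
zero. We obtain null controls for $x$ on $[0,T'-h]$ whose energy tends to $J(T',x)$.
\end{proof}

When the deterministic pair $[A,B]$ is controllable, the rate is an eigenvalue of the
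operator that appears in the stochastic Hautus test of \cite{Sun}, taken with the matrices
$\hA$ and $\sqrt\nu\,\hC$.

\begin{proposition}\label{prop:Hautus}
Suppose that $[A,B]$ is controllable, $U=\R^n$, and $D_{\min}\ne\R^n$. Then
$\lambda_*(\nu)$ is the smallest $\mu\in\R$ for which some nonzero $H\ges0$ satisfies
$$
\cL_\nu(H)\deq-H\hA-\hA^\top H+\nu\,\hC^\top H\hC=\mu H,\qquad\hB^\top H=0.
$$
\end{proposition}

\begin{proof}
Here $D_{\max}=F_{\max}=\R^n$. Call a subspace $S\ne\{0\}$ {\it unobservable} if it lies in
$\ker\hB^\top$ and is invariant under $\hA^\top$ and $\hC^\top$. In that case $\cL_\nu$
restricts to an operator $\cL_S$ on $\Sym(S)$. Let $\Pi\ges0$ have unobservable range $S$,
and put $G=\Pi^\dagger$. With $P=0$ and $w=\Pi v$, we compute
$$
\min_z\widehat H_\lambda(v,u,z)=\lambda|w|_G^2+2\lan\hA Gw,w\ran-\nu|\hC^\top w|_G^2.
$$
Hence $(\Pi,0)\in\sC_{\nu,\lambda}$ if and only if $\cL_S^*(G)\les\lambda G$.

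Let $0\ne(\Pi,P)\in\sC_{\nu,\lambda}$. Its kernels form a closed pair. Since $[A,B]$ is
controllable, $P=0$, and so $S=\im\Pi$ is unobservable. Every operator of the form $\cL_S$
has a nonzero positive-semidefinite eigenmatrix $H$; see \cite[Proposition 3.11]{Sun}. Its
eigenvalue $\mu$ satisfies
$\mu\lan H,G\ran=\lan H,\cL_S^*(G)\ran\les\lambda\lan H,G\ran$. Thus $\mu\les\lambda$.

Conversely, let $(\mu,H)$ be as in the statement. For $v\in\ker H$, the eigenvalue equation
gives first $H\hC v=0$ and then $H\hA v=0$. So $S=\im H$ is unobservable. The semigroup
$e^{s\cL_S}$ preserves the order and $H$ is definite on $S$, so the norm of the semigroup
is $O(e^{\mu s})$. For $\lambda>\mu$, the matrix
$G=\int_0^\infty e^{-\lambda s}e^{s\cL_S^*}(I_S)ds$ is positive definite on $S$ and
satisfies $\lambda G-\cL_S^*(G)=I_S$. Therefore $\lambda_*(\nu)\les\mu$.
\end{proof}

We close with examples, in which we prescribe $A,B,C$ and $\hA,\hB,\hC$. In all of them
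$\hB=0$, so that $\cU(\{0\})=\{0\}$ and $D_{\min}=\{0\}$. The weights that we exhibit have
the standard basis as an adapted basis, and it then suffices to check \eqref{eq:adm} on the
vectors $e_j$. The first example shows that every power in Theorem \ref{thm:poly} occurs.

\begin{example}
Let $B=I$, $A=C=\hA=\hB=0$, $\hC e_j=e_{j+1}$ for $j<n$, and $\hC e_n=0$. Then
$\cU(D)=\hC D$ and $D_k=\spn\{e_{k+1},\ldots,e_n\}$. Hence
$\cE_N(T,e_{k+1})\asymp N^{-k}$ for $0\les k\les n-1$.
\end{example}

The second shows that every rational $\kappa\ges1$ occurs, for a system whose limit is
exactly controllable at all initial times.

\begin{example}\label{ex:cycle}
Let $p\ges1$, $q\ges0$, $n=p+q$, and $e_{n+1}\deq e_1$. Take $B=I$, $A=C=\hB=0$, and
$$
\hC e_j=e_{j+1},\ \ \hA e_j=0\quad(j\les p),\qquad
\hA e_j=e_{j+1},\ \ \hC e_j=0\quad(j>p).
$$
Then $U=V=\R^n$, and every admissible pair has $g\equiv-\infty$. Conditions \eqref{eq:adm}
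require $f(e_{j+1})\les f(e_j)+1-\kappa$ for $j\les p$, and $f(e_{j+1})\les f(e_j)+2$ for
$j>p$. If some $f(e_j)$ is finite, going around the cycle gives $p(1-\kappa)+2q\ges0$. When
this holds with equality, the inequalities have a solution with all $f(e_j)$ finite. Hence
$$
\kappa_x=1+2q/p,\qquad x\ne0.
$$
For $p=1$ and $q=0$, Proposition \ref{prop:Hautus} gives $\lambda_*(N)=N$. In this case
$X^\circ$ is the wealth in a market with $N$ independent assets, and the factor $e^{-NT}$
is familiar from mean-variance portfolio selection \cite{ZL}. For $p=q=1$,
$$
\cL_\nu\begin{pmatrix}a&b\\b&d\end{pmatrix}=\begin{pmatrix}\nu d&-a\\-a&-2b\end{pmatrix}.
$$
The only real eigenvalue is $\mu=(2\nu)^{1/3}$, with the positive-definite eigenmatrix
given by $(a,b,d)=(\mu^2,-\mu,2)$. Thus both worst-case errors equal
$\exp\{-(2N)^{1/3}T+O(\log N)\}$.

In this planar system, now replace $B$ by $\operatorname{diag}(1,0)$ and keep $\hB=0$. Then
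$V=\spn\{e_1\}$ and $U=\R^2$, and the same computation gives $\kappa_*=3$. So $\cE_N^0(T)$
still decays with the exponent $1/3$, whereas $\cE_N^+(T)$ is bounded away from zero.
\end{example}

The last example attains the upper bound on $\kappa_x$. It also shows that the centered
dynamics can affect the exponent.

\begin{example}
Let $n\ges2$, $m=1$, $B=e_1$, and $\hB=0$. Set
$$
Ce_1=e_2,\qquad Ae_j=e_{j+1}\ \ (2\les j<n),\qquad
\hC e_n=e_n,\qquad\hA e_j=e_{j-1}\ \ (2\les j\les n),
$$
and let all other columns of these matrices be zero. Then $U=V=\R^n$. The weights
$$
g(e_1)=-\infty,\qquad g(e_j)=2j-3\ \ (j\ges2),\qquad f(e_j)=4n-2-2j\ \ (j\ges1)
$$
satisfy \eqref{eq:adm} with $\kappa=4n-4$. By Theorem \ref{thm:main}, for every $x\ne0$,
$$
\cE_N(T,x)=\exp\big\{-(c_x+o(1))\,T\,N^{1/(4n-4)}\big\}.
$$
If $B$ is replaced by $I$ while $\hA$, $\hC$, and $\hB=0$ are kept, then $g\equiv-\infty$.
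For $\kappa>1$, \eqref{eq:adm} then forces $f(e_n)=-\infty$ and hence $f\equiv-\infty$. So
the same mean dynamics now gives $\kappa_x=1$.
\end{example}

Table \ref{tab:summary} collects the results for a common initial state. Its second column
uses the fact that \eqref{eq:MF} can steer $x$ to the origin if and only if $x\in U=D_1$;
see \cite[Theorem 2.2 and the proof of Theorem 2.10]{SYZ}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|l|}
\hline
Common initial state & Steerable in the limit & Minimal error $\cE_N(T,x)$\\
\hline
$x\notin D_1$ & no & $\asymp1$\\
$x\in D_k\setminus D_{k+1}$, $1\les k\les n-1$ & yes & $\asymp N^{-k}$\\
$x\in D_{\max}\setminus D_{\min}$ & yes & $\exp\{-(c_x+o(1))TN^{1/\kappa_x}\}$\\
$x\in D_{\min}$ & yes & $0$\\
\hline
\end{tabular}
\caption{The minimal terminal error as $N\to\infty$, for a fixed horizon $T$.}
\label{tab:summary}
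\end{table}

\end{document}
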